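# The Trained ReLU Feed-Forward Network Is Asymptotically Normal for Almost Every Smooth Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a multi-layer ReLU network are not identified, its loss is not differentiable, and its training ends at a stationary point that need not be a minimum. We show that these features typically do not prevent asymptotic normality. Fix any depth, widths, and bounds on the weights. For almost every smooth regression function, the stationary points of the training loss gather around finitely many functions, and all of them simultaneously admit a root-$n$ linear expansion. The least squares network is therefore asymptotically normal. So is every warm-started training sequence, conditionally on its limit, and the training path supplies asymptotically exact confidence intervals. No identification, Hessian, or correct-specification condition is imposed.

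Keywords: Asymptotic Normality, Stationary Points, Singular Models, Rectified Linear Unit

JEL classification: C13; C45.

## 1 Introduction

Little is known about the sampling distribution of a prediction made by a trained multi-layer network with rectified linear unit (ReLU) activations. Without that distribution, one cannot justify a standard error for the prediction or for a marginal effect.

Fallahgoul, Franstianto, and Loeper (2019), hereafter FFL, raise this problem for networks as they are used in practice. In contrast to Farrell, Liang, and Misra (2021), they ask for a fixed depth, and they bound the weights so that the estimator exists. They also observe that the target is seldom a network, so that the object of study should be the fitted function and not its parameters. Their normality theorem, however, lets the depth grow, requires near-global optimization, and concerns only the in-sample average of the estimation error.[1] Related sieve results, for smooth functionals or for one sigmoid layer, appear in Chen and Shen (1998), Shen, Jiang, Sakhanenko, and Lu (2019), and Horel and Giesecke (2020). Ballarin, Gonon, and Grigoryeva (2026) treat networks whose hidden weights are not trained.

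The problem is difficult even when the architecture is fixed. White (1989) and Hwang and Ding (1997) assume locally identified weights and a nonsingular Hessian. Nonsingularity also underlies the implicit delta method of Kallus and McInerney (2022) and the analysis of stationary points in Mei, Bai, and Montanari (2018). For unpenalized ReLU networks it fails, and rescaling of the nodes is only one of the reasons (Wei et al., 2022). Singular models can have non-normal limits (Fukumizu, 2003; Watanabe, 2009).

The closest methods come from optimization. Drusvyatskiy, Ioffe, and Lewis (2016) prove that a semialgebraic objective becomes nondegenerate once a generic linear function of the parameters is added. Davis, Drusvyatskiy, and Jiang (2024) obtain central limit theorems under such nondegeneracy. That perturbation separates parameters which realize the same function, and no change in the distribution of the data can do so. The network's loss remains degenerate for every distribution.

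This paper makes three contributions, each for an arbitrary fixed architecture and almost every smooth target. First, the stationary points of the training loss have only finitely many limits as functions, and every warm-started training sequence converges to one of them. Second, all approximate stationary points, including saddle points, satisfy a root-$n$ linear expansion around these limits. Third, predictions and marginal effects at a new test point are asymptotically normal, and Student intervals formed from the training path have asymptotically exact coverage. The expansions are centered at the limiting network. For the least squares estimator, this is the best approximation of the target within the architecture.

The proof does not invert a Hessian. It establishes a reciprocity identity, which expresses the response of the fit to sampling noise through its response to a change of target. We prove the identity for polynomial targets by differentiating along families of nearly stationary points. We then transfer it to smooth targets, using the fact that finitely many moments control a piecewise affine function.

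Section 2 describes the network, and Section 3 gives the setting. Section 4 states the results. Section 5 shows that three of their qualifications are necessary. Section 6 concludes.

[1] That theorem also assumes $r_n^{-1}=o(n^{-1/2})$, whereas the rate $r_n^{-1}$ supplied by their Theorem 4.3.1 is at least of order $n^{-1/3}$. We use their parameter set but none of their results.

## 2 ReLU feed-forward network

Let $\mathcal X=[0,1]^d$. A network with $L$ hidden layers of arbitrary fixed widths computes
$$h_0=x,\qquad h_u=\mathrm{ReLU}(A_uh_{u-1}+b_u)\quad(1\le u\le L),\qquad f_\theta(x)=A_{L+1}h_L+b_{L+1}.$$
The vector $\theta\in\mathbb R^W$ collects all weights and biases. As in FFL, each row of $(A_u,b_u)$ has $\ell^1$-norm at most $M_u$. These bounds define a compact convex polytope $\Theta$, and the proofs apply to any such polytope. Put $\mathcal F=\{f_\theta:\theta\in\Theta\}$.

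An *activation pattern* $s$ assigns 0 or 1 to each hidden node. Let $f^s_\theta$ be the network in which each ReLU is replaced by multiplication by the assigned number. The pattern is *admissible* at $(\theta,x)$ if it equals 1 at nodes with positive input and 0 at nodes with negative input. Define
$$\mathcal J(\theta,x)=\operatorname{conv}\{\nabla_\theta f^s_\theta(x):s\text{ admissible at }(\theta,x)\}.$$
This set contains the output of back-propagation under every convention $\mathrm{ReLU}'(0)\in[0,1]$. We write $\dot f_\theta[\xi](x)=\xi\cdot\nabla_\theta f_\theta^s(x)$ for the admissible pattern that vanishes at nodes with zero input.

**Notation:** With $p$ the density of the predictors, $\langle f,g\rangle=\int_{\mathcal X}fg\,p\,dx$ and $\|f\|^2=\langle f,f\rangle$. We write $C^k=C^k(\mathcal X)$, and $\mathcal P_D$ for the polynomials of degree at most $D$. The law of an observation is $P$, the empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Outer probability is understood where needed.

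## 3 The setting

**Assumption 3.1.** *The pairs $(x_i,y_i)$ are independent and identically distributed, with $\mathbb E y_i^2<\infty$ and $\mathbb E[y_i\mid x_i]=f_0(x_i)$. The predictors have a density $p$ on $\mathcal X$ that extends to a positive real-analytic function near $\mathcal X$.*

Uniform and truncated normal designs qualify, and the errors may be heteroskedastic. Fix a real-analytic $\psi:\mathbb R\to\mathbb R$ and a weight decay $\lambda\ge0$. The training loss, and the population loss for a target $f$, are
$$\mathbb Q_n(\theta)=\mathbb P_n[\psi(f_\theta)-yf_\theta]+\tfrac\lambda2|\theta|^2,\qquad Q_f(\theta)=\langle\psi(f_\theta),1\rangle-\langle f,f_\theta\rangle+\tfrac\lambda2|\theta|^2 .$$
The choices $\psi(t)=t^2/2$, $\log(1+e^t)$, and $e^t$ give least squares, logistic, and Poisson regression.

Fix tolerances $\eta_n=o(n^{-1/2})$. Let $\mathcal S_n$ be the set of $\theta\in\Theta$ such that
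$$\Big|\frac1n\sum_{i=1}^n\big(\psi'(f_\theta(x_i))-y_i\big)g_i+\lambda\theta+\nu\Big|\le\eta_n\tag{3.1}$$
for some $g_i\in\mathcal J(\theta,x_i)$ and some $\nu$ in the normal cone of $\Theta$ at $\theta$. This set contains every local minimizer and every Clarke stationary point. Conditions of this kind describe the limit points of stochastic gradient methods (Davis, Drusvyatskiy, Kakade, and Lee, 2020; Bolte and Pauwels, 2021).

A sequence of estimators $\hat\theta_n\in\mathcal S_n$, possibly randomized, is *warm-started* if
$$\limsup_{n\to\infty}\big[\mathbb Q_n(\hat\theta_n)-\mathbb Q_n(\hat\theta_{n-1})\big]\le0\quad\text{almost surely.}\tag{3.2}$$
This holds whenever each fit has a loss no larger than that of the previous fit on the current data. Global minimizers are one example.

We also need a population notion of stationarity. Let $T_\theta$ be the linear space of directions $\xi$ that are parallel to the smallest face of $\Theta$ containing $\theta$ and that satisfy, for almost every $x$,
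$$g\cdot\xi=\dot f_\theta[\xi](x)\quad\text{for all }g\in\mathcal J(\theta,x).\tag{3.3}$$
For $\xi\in T_\theta$, put
$$dQ_f(\theta)[\xi]=\langle\psi'(f_\theta)-f,\dot f_\theta[\xi]\rangle+\lambda\theta\cdot\xi .$$
The *slope* $\sigma_f(\theta)$ is the norm of this linear form on $T_\theta$. A *critical level* of $f$ is a limit of $Q_f(\theta_n)$ along a sequence with $\sigma_f(\theta_n)\to0$.

## 4 Main results

Assumption 3.1 holds throughout. The proofs are in Appendix A.

### 4.1 Existence of finitely many limits

**Theorem 4.1 (Existence).** *There are integers $k,D$ and an open set $\mathcal R\subset C^k$, depending only on the architecture, $\Theta$, $\psi$, $\lambda$, and $p$, with the following properties.*

*(i) For every $f\in C^k$, we have $f+q\in\mathcal R$ for Lebesgue-almost every $q\in\mathcal P_D$.*

*(ii) Each $f_0\in\mathcal R$ has finitely many critical levels $v_1<\dots<v_J$. There are $f_1,\dots,f_J\in\mathcal F$ such that $\sigma_{f_0}(\theta_n)\to0$ and $Q_{f_0}(\theta_n)\to v_j$ imply $\|f_{\theta_n}-f_j\|_\infty\to0$. Every minimizer of $Q_{f_0}$ realizes the function $f_1$.*

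Thus $\mathcal R$ is open, dense, and prevalent in the sense of Hunt, Sauer, and Yorke (1992). By Fubini's theorem, it has probability one under every Gaussian measure on $C^k$ whose Cameron–Martin space contains $\mathcal P_D$. This is the meaning of "almost every target". The remaining results hold on this same set, and **we assume $f_0\in\mathcal R$ for the rest of the section.**

### 4.2 Consistency

Let $j(\theta)$ be the index of a critical level nearest to $Q_{f_0}(\theta)$.

**Theorem 4.2 (Consistency).** *Almost surely,*
$$\sup_{\theta\in\mathcal S_n}\Big(|Q_{f_0}(\theta)-v_{j(\theta)}|+\|f_\theta-f_{j(\theta)}\|_\infty\Big)\to0 .$$
*For every warm-started sequence there is a random index $\iota$ such that, almost surely, $j(\hat\theta_n)=\iota$ for all large $n$. For global minimizers, $\iota=1$.*

### 4.3 Rate of convergence and linear expansion

The next theorem is the main result.

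**Theorem 4.3 (Linear Expansion).** *There are deterministic, bounded, symmetric kernels $K_1,\dots,K_J$ on $\mathcal X\times\mathcal X$, of rank at most $W$ and piecewise affine in each argument, with the following property. Define*
$$\phi_{j,i}(x)=\big(y_i-\psi'(f_j(x_i))\big)K_j(x,x_i),\qquad G_{n,j}=\frac1{\sqrt n}\sum_{i=1}^n(\phi_{j,i}-\mathbb E\phi_{j,i}),$$
*and write*
$$\sqrt n\,(f_\theta-f_{j(\theta)})=G_{n,j(\theta)}+\rho_{n,\theta}.$$
*Then*
$$\sup_{\theta\in\mathcal S_n}\ \sup_{\|\varphi\|_{C^k}\le1}|\langle\rho_{n,\theta},\varphi\rangle|=o_{\mathbb P}(1),\tag{4.1}$$
*and, for every $\delta>0$,*
$$\sup_{\theta\in\mathcal S_n}\operatorname{vol}\big\{x:|\rho_{n,\theta}(x)|+|\nabla\rho_{n,\theta}(x)|>\delta\big\}=o_{\mathbb P}(1).\tag{4.2}$$

The expansion is uniform over $\mathcal S_n$, so it does not matter how the stationary point was found. The weights need not converge.

**Remark 4.3.1.** The kernel $K_1$ is the derivative of the population minimizer with respect to the target. If $\theta_t$ minimizes $Q_{f_0+tg}$, where $g\in L^2$, then $(f_{\theta_t}-f_1)/t$ converges in measure to $x\mapsto\langle K_1(x,\cdot),g\rangle$ as $t\to0$.

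### 4.4 Asymptotic normality

Let $G_j$ be a centered Gaussian random function with the covariance of $\phi_{j,1}$. It takes values in a space of dimension at most $W$. Put $\tau_j^2(x)=\operatorname{Var}\phi_{j,1}(x)$. Let $X$ be a test point with any density on $\mathcal X$, independent of the data and the training.

**Theorem 4.4 (Asymptotic Normality).** *Let $\hat\theta_n$ be warm-started, $\hat f_n=f_{\hat\theta_n}$, and $e_n=\sqrt n(\hat f_n-f_\iota)$. For every $\varphi\in C^k$,*
$$\big(\iota,X,\ e_n(X),\nabla e_n(X),\langle e_n,\varphi\rangle\big)\ \xrightarrow{d}\ \big(\iota,X,\ G_\iota(X),\nabla G_\iota(X),\langle G_\iota,\varphi\rangle\big),$$
*where $G_1,\dots,G_J$ are independent of $(\iota,X)$.*

For the least squares estimator $\iota=1$, so the limit law of the prediction error given $X$ is $N(0,\tau_1^2(X))$. For other training procedures the limiting network may depend on the data and on the initialization. This selection does not distort the limit law.

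Inference requires no estimate of $K_j$. Fix $m\ge2$, let $n=mn'$, and form
$$Z_b=b\,\hat f_{bn'}(X)-(b-1)\,\hat f_{(b-1)n'}(X),\qquad b=1,\dots,m,$$
with $\hat f_0=0$. These numbers have mean $\hat f_n(X)$. Let $\hat\tau^2$ be their sample variance, with divisor $m-1$. We studentize as in the method of batch means; compare Ibragimov and Müller (2010).

**Corollary 4.5 (Confidence Intervals).** *Conditionally on the event $\{\tau_\iota(X)>0\}$, if it has positive probability, the interval*
$$\hat f_n(X)\pm t_{m-1,1-\alpha/2}\,\hat\tau/\sqrt m$$
*contains $f_\iota(X)$ with probability tending to $1-\alpha$.*

**Remark 4.5.1.** Consider least squares with $\lambda=0$ and $\operatorname{Var}(y\mid x)>0$. Suppose that, with probability not tending to zero, some $\theta\in\mathcal S_n$ with $j(\theta)=j$ leaves the bound on the output row slack. Then $\tau_j>0$ almost everywhere.

## 5 Sharpness of the results

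The following examples use least squares, $\lambda=0$, a uniform design, and independent standard normal errors.

**Some targets must be excluded.** Let all $M_u\ge1$ and $c=\prod_uM_u$. Every network is at most $c$, and the constant $c$ is a network. Take $f_0\equiv c$. The global minimizer $\hat f_n$ converges uniformly to $c$. Shrinking the output row is feasible, so $\mathbb P_n[(y-\hat f_n)\hat f_n]\ge0$. By asymptotic equicontinuity,
$$c\,\langle c-\hat f_n,1\rangle\ge\langle c-\hat f_n,\hat f_n\rangle\ge c\,(c-\bar y)+o_{\mathbb P}(n^{-1/2}).$$
Hence $\sqrt n\langle c-\hat f_n,1\rangle$ is nonnegative and asymptotically dominates a standard normal variable. It has no normal limit.

**The weights must be bounded.** Let $d=1$ and
$$f_\theta(x)=c+a\,\mathrm{ReLU}\big(\beta-A\,\mathrm{ReLU}(wx-b)\big),$$
with unrestricted weights. The sloping part can be placed strictly between any two consecutive order statistics. All nearby parameters then produce fitted values that are constant on each side of that gap. If the two levels are the two sample means, $\theta$ is a local minimizer. Thus, for every $t\in(0,1)$, the step function with levels $\mathbb E[y\mid x<t]$ and $\mathbb E[y\mid x>t]$ is an $L^2$ limit of local minimizers. Every nonconstant continuous target has infinitely many such limits.

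**The remainder need not vanish in $L^2$.** Let $d\ge3$, $M_1=2$, $M_2>1+|\mathbb Ey|$, and $\eta_n=(n\log n)^{-1/2}$. Consider the network with one hidden node
$$f_\theta(x)=\bar y+\mathrm{ReLU}\big(t_n-d^{-1}\mathbf 1\cdot x\big),\qquad t_n^d=n^{-1/2}/\log n .$$
The node is active on a set of volume of order $t_n^d$. The gradient in (3.1) is therefore $O_{\mathbb P}(t_n^d)$, and $\theta\in\mathcal S_n$ with probability tending to one. The limit is the constant $\mathbb Ey$. However, $\sqrt n\|f_\theta-\mathbb Ey\|$ is of order $\sqrt n\,t_n^{1+d/2}$, which diverges. This happens for every target.

## 6 Summary and future research

For a fixed ReLU architecture with bounded weights, the failure of normal approximations is confined to a closed, negligible set of smooth targets. Outside that set, all stationary points have linear expansions, warm-started training converges, and the training path gives valid intervals.

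The results have limits. The intervals cover the limiting network, and they do not account for its distance from $f_0$. The smoothness order $k$ depends on the architecture and is very large in our proof. The convergence is not claimed to be uniform in $f_0$, and the design density is analytic. The main open step is to quantify the dependence on $W$ and $M_u$ well enough to let the sieve grow at a rate that removes the approximation error.

## A Proofs

### A.1 Preliminaries

*Definable* means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under first-order operations, hence under suprema, limits, and derivatives. *Generic* means outside a closed, nowhere dense, definable set.

**Remark A.1.** (van den Dries, 1998; van den Dries and Miller, 1996.)

1. For each $r$, a definable set is a finite union of cells on which given definable maps are $C^r$. Each cell is a point or the image of an open box under a $C^r$ embedding.
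2. Closures and definable images do not increase dimension. A definable set with empty interior is nowhere dense and null.
3. A definable function of one variable is piecewise $C^1$ and monotone.
4. A definable family of nonempty sets has a definable selection.
5. A definable family of finite subsets of $\mathbb R$ is given, on each of finitely many cells, by finitely many ordered $C^r$ functions. A nowhere dense definable subset of $\mathbb R^m\times\mathbb R$ has finite fibers over generic points of $\mathbb R^m$.
6. A definable family of sets is a Vapnik–Chervonenkis class.

The following lemma is of the kind used to construct Verdier stratifications (Loi, 1998).

**Lemma A.2.** *Let $U$ be open and definable.*

*(a) Suppose that a definable property of $(a,\epsilon)$ holds, for each $a\in U$, for all small $\epsilon>0$. Then, for generic $a_0$, it holds on some $U'\times(0,\epsilon_0)$ with $U'$ a neighborhood of $a_0$.*

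*(b) Let $F:U\times(0,1)\to\mathbb R$ be definable, with finite limits $F_0(a)=F(a,0+)$. For generic $a_0$, the function $F$ is $C^1$ on such a set, $F(a,\epsilon)\to F_0(a_0)$ as $(a,\epsilon)\to(a_0,0)$, and $\nabla_aF(a_0,\epsilon)\to\nabla F_0(a_0)$.*

*Proof.* The threshold in (a) can be chosen definably. It is positive and generically continuous, which proves (a).

The $C^1$ claim follows from (a) and Remark A.1(1),(5). For the other claims we may assume $F_0=0$. If $\limsup_{(a,\epsilon)\to(a_0,0)}|F|$ were positive on an open set of $a_0$, it would exceed some $c>0$ on a ball. This contradicts (a) for the property $|F|\le c$.

Finally, $\partial_{a_i}F(a,0+)$ exists in $[-\infty,\infty]$ for generic $a$. Suppose it is nonzero on an open set. By (a), on some $U'\times(0,\epsilon_0)$ the derivative $\partial_{a_i}F$ has constant sign and is bounded away from zero. Integrating along a segment in $U'$ and letting $\epsilon\to0$ contradicts $F_0=0$. □

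Let $\mathcal A_N$ consist of sums of at most $N$ functions $a\mathbf 1_\Delta$, with $a$ affine and $\Delta\subset\mathcal X$ a simplex. Functions equal almost everywhere are identified. Let $\pi$ be the orthogonal projection onto $\mathcal P_D$ for $\langle\cdot,\cdot\rangle$.

**Lemma A.3.** *There is $N_0$, depending only on the architecture, such that the following hold for every $D$.*

*(a) For each $\theta$, the cube is tiled by at most $N_0$ simplices. On the interior of each, $f_\theta$ and all $\dot f_\theta[\xi]$ are affine, and (3.3) holds at every point for $\xi\in T_\theta$.*

*(b) The objects $\pi\mathcal A_N$, $T_\theta$, $\pi f_\theta$, $\pi\dot f_\theta[\xi]$, $Q_q(\theta)$, and $dQ_q(\theta)[\xi]$ are definable, jointly in $\theta$, $\xi$, and $q\in\mathcal P_D$.*

*(c) If $\theta(t)$ is a $C^1$ curve in $\Theta$, then for almost every $t$,*
$$\theta'\in T_\theta,\qquad(\pi f_\theta)'=\pi\dot f_\theta[\theta'],\qquad Q_f(\theta)'=dQ_f(\theta)[\theta'].$$

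*(d) A minimizer of $Q_f$ has slope zero.*

*Proof.* (a) Prescribe a sign in $\{-,0,+\}$ for the input of every hidden node. The points with these signs form a convex set, defined within the cube by one affine condition per node. Triangulate the closures of those sets that have interior points. On the interior of each simplex, the admissible patterns are fixed. Each $\nabla_\theta f^s_\theta$ is affine in $x$, so equality almost everywhere in (3.3) implies equality throughout that interior.

(b) The space $T_\theta$ and a tiling as in (a) can be described semialgebraically. Map each simplex affinely onto the standard one. Each integral in question becomes the absolute value of a determinant times a function of the vertices, the vertex values of $f_\theta$, and the remaining coefficients. That function is analytic in the first two groups of variables, which range over compact boxes, and polynomial in the last.

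(c) Fix $x$. The input $a(t)$ of each node is locally Lipschitz, and $a'=0$ almost everywhere on $\{a=0\}$. So, for almost every $t$, the derivative of $\mathrm{ReLU}(a)$ is $a'$ times the entry of any admissible pattern. Induction over the layers gives $f_{\theta(t)}(x)'=\theta'\cdot\nabla_\theta f^s_\theta(x)$ for all admissible $s$. In the same way, the active constraints of $\Theta$ have derivative zero for almost every $t$. Apply Fubini's theorem and dominated convergence.

(d) Let $\xi\in T_\theta$. For small $t$ of either sign, $\theta+t\xi\in\Theta$, and $f_{\theta+t\xi}(x)=f^s_{\theta+t\xi}(x)$ for some $s$ admissible at $(\theta,x)$. By (3.3) and dominated convergence, $dQ_f(\theta)[\xi]$ is a two-sided directional derivative. □

Part (c) is a form of the chain rule of Bolte and Pauwels (2021). Statements like (b), for piecewise polynomial data, are used by Eberle, Jentzen, Riekert, and Weiss (2023).

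If $\theta(a,\epsilon)\in\Theta$ is definable, the set where (c), with polynomial $f$, fails for some partial derivative is definable and null. By Remark A.1(5), these chain rules therefore hold for generic $a$ and all small $\epsilon$. We use this without further comment.

The next lemma is a quantitative relative of the recovery of polytopes from moments (Gravin, Lasserre, Pasechnik, and Robins, 2012).

**Lemma A.4.** *For every $N$ there are $k,D,C$ such that*
$$|\langle g,f\rangle|\le C\|f\|_{C^k}\|\pi g\|\qquad(g\in\mathcal A_N,\ f\in C^k).\tag{A.1}$$
*Moreover, for $0<t<1$, we have $|g|+|\nabla g|\le Ct^{-k-d-1}\|\pi g\|$ outside a set of volume at most $Ct$.*

*Proof.* Put $k_0=N(d+1)^2$ and $\mu(g)=\max_{|\alpha|\le k_0}|\int gx^\alpha dx|$. Fix a unit vector $w$. The image of $g\,dx$ under $x\mapsto w\cdot x$ has a compactly supported density $\gamma$, which is piecewise polynomial of degree at most $d$. Its knots are projections of the vertices (Curry and Schoenberg, 1966), so there are at most $N(d+1)$ of them.

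Let $\Phi$ be the $(d+1)$-fold integral from zero of $e^{i\omega t}$. After integration by parts, $\int\gamma\Phi^{(d+1)}$ depends on $\Phi$ only through its derivatives of order at most $d$ at the knots. We may therefore replace $\Phi$ by its Hermite interpolant at these data, which has degree less than $k_0$. The Newton coefficients of the interpolant are divided differences of $\Phi$. They are bounded by $C(1+|\omega|)^{k_0}$, however close the knots are. Consequently the Fourier transform satisfies
$$|\hat g(\omega w)|\le C(1+|\omega|)^{k_0}\mu(g).$$

Take $k=k_0+d+1$. Each $\varphi\in C^k$ has a compactly supported extension with $|\hat\varphi(\zeta)|\le C\|\varphi\|_{C^k}(1+|\zeta|)^{-k}$. Fourier inversion gives
$$\|g\|_-:=\sup_{\|\varphi\|_{C^k}\le1}\Big|\int g\varphi\,dx\Big|\le C_1\mu(g).$$
Choose polynomials $q_\alpha$ with $\|x^\alpha-pq_\alpha\|_{C^k}\le1/(2C_1)$ for $|\alpha|\le k_0$, and let $D$ bound their degrees. Then
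$$\|g\|_-\le2C_1\max_\alpha|\langle g,q_\alpha\rangle|\le C\|\pi g\|,$$
which implies (A.1).

For the last claim, remove the points within distance $t$ of a facet of the cube or of one of the simplices. Around any remaining point, $g$ is affine on a ball of radius $t$. Integrate $g$ against a radial mollifier supported in that ball, and against its gradient. □

**Choice of constants.** Put
$$I=W^2+2,\quad N=2IN_0,\quad r_0=2I(W+1),\quad\kappa=r_0\big(N(d+1)^2+1\big),\quad s_0=2^{\kappa+2}.$$
Note that $s_0\ge r_0+r_0^2$. From now on, $k$ and $D$ are those given by Lemma A.4 for $\mathcal A_{s_0N}$, and $\mathcal P=\mathcal P_D$. In particular, $\pi g=0$ implies $g=0$ for $g\in\mathcal A_{s_0N}$.

### A.2 Reciprocity for polynomial targets

For $\Gamma,\epsilon>0$, $v\in\mathbb R$, $z\in\mathcal P$, and a linear operator $S$ on $\mathcal P$, define
$$\begin{aligned}\mathcal E_\Gamma(f,\theta,\epsilon;v,z,S)={}&\frac{|Q_f(\theta)-v|}{\epsilon}+\min_\Xi\Big\{\sup_{\|h\|\le1}\big\|\pi\dot f_\theta[\Xi h]-Sh\big\|\\&+\frac1\epsilon\sup_{\|h\|\le1}\big|dQ_f(\theta)[\Xi h]-\langle\pi f_\theta-z,h\rangle\big|\Big\}.\end{aligned}$$
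Here $h\in\mathcal P$, and the minimum is over linear maps $\Xi:\mathcal P\to T_\theta$ with $\|\Xi\|\le\Gamma$. When $\mathcal E_\Gamma$ is small, each moment of the error $\pi f_\theta-z$ nearly equals a directional derivative of the loss. This is the reciprocity identity. In particular,
$$\sigma_f(\theta)\le\epsilon\ \text{ and }\ \mathcal E_\Gamma\le1\quad\Longrightarrow\quad\|\pi f_\theta-z\|\le(\Gamma+1)\epsilon.\tag{A.2}$$

**Proposition A.5.** *There is a closed, nowhere dense, definable set $B\subset\mathcal P$ with the following property. Each point outside $B$ has a neighborhood $U$, a constant $\Gamma$, and $C^3$ functions $v_1<\dots<v_J$ on $U$ with Hessians of constant rank, such that for all $q_*\in U$,*
$$\Delta_\Gamma(q,\epsilon):=\sup_{\sigma_q(\theta)\le\epsilon}\ \min_j\ \mathcal E_\Gamma\big(q,\theta,\epsilon;\,v_j(q),-\nabla v_j(q),-\nabla^2v_j(q)\big)\to0$$
*as $(q,\epsilon)\to(q_*,0)$.*

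*Proof. Step 1: finitely many levels.* This step is a Sard theorem in the manner of Kurdyka (1998). The critical levels of a fixed $q$ form a definable set. Suppose it contains an interval. For $v$ in that interval, select $\theta(v,\epsilon)$ definably with $\sigma_q(\theta)\le\epsilon$ and $|Q_q(\theta)-v|\le\epsilon$. By Lemma A.2(b), for generic $v$ the vector $\partial_v\theta$ stays bounded and $\partial_vQ_q(\theta)\to1$. But the chain rule gives $|\partial_vQ_q(\theta)|\le\epsilon|\partial_v\theta|\to0$.

The levels are thus finite in number. Up to a nowhere dense set, $\mathcal P$ is a finite union of open cells on which they are $C^3$ functions $v_1<\dots<v_J$ with Hessians of constant rank. We work in one such cell.

*Step 2: for generic $q$, some $\Gamma$ satisfies $\Delta_\Gamma(q,0+)=0$.* Suppose not. Then there is a ball of polynomials $q$ on which
$$c(q,\Gamma)=\min\{1,\Delta_\Gamma(q,0+)\}>0\quad\text{for all }\Gamma>1 .$$
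Select $\theta=\theta(q,\Gamma,\epsilon)\in\Theta$ definably so that, for small $\epsilon$, it has $\sigma_q(\theta)\le\epsilon$ and makes the minimum over $j$ exceed $c(q,\Gamma)/2$. Let $\theta_0(q,\Gamma)$ be its limit as $\epsilon\to0$.

Apply Lemma A.2(b) to the bounded map $(q,t)\mapsto\theta_0(q,1/t)$. For generic $q$, the derivative $\partial_q\theta_0$ converges as $\Gamma\to\infty$. By Lemma A.2(a), we have $\|\partial_q\theta_0\|<\Gamma$ on a nonempty open set of pairs $(q,\Gamma)$. Since $Q_q(\theta_0)$ is a critical level of $q$, we may shrink this set so that $Q_q(\theta_0)=v_j(q)$ for a single $j$.

For fixed $(q,\Gamma)$, the coordinates of $\theta$ are bounded and eventually monotone in $\epsilon$, so the curve has finite length. The chain rule gives
$$|Q_q(\theta)-v_j(q)|\le\epsilon\int_0^\epsilon|\partial_t\theta(q,\Gamma,t)|\,dt=o(\epsilon).\tag{A.3}$$
Now apply Lemma A.2(b), with $a=(q,\Gamma)$, to $\theta$ and to $(Q_q(\theta)-v_j(q))/\epsilon$. Put $\Xi=\partial_q\theta$. For generic $(q,\Gamma)$ and small $\epsilon$, the map $\Xi$ has range in $T_\theta$ and norm below $\Gamma$, and
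$$\sup_{\|h\|\le1}\big|dQ_q(\theta)[\Xi h]-\langle\pi f_\theta+\nabla v_j(q),h\rangle\big|=o(\epsilon).\tag{A.4}$$
Indeed, the expression inside the absolute value is the derivative of $Q_q(\theta)-v_j(q)$ with respect to $q$ in direction $h$.

Since $|dQ_q(\theta)[\Xi h]|\le\Gamma\epsilon\|h\|$, equation (A.4) shows that $\pi f_\theta\to-\nabla v_j(q)$. One more application of Lemma A.2(b) gives, generically,
$$\pi\dot f_\theta[\Xi\,\cdot\,]=\partial_q(\pi f_\theta)\to-\nabla^2v_j(q).\tag{A.5}$$
Together, (A.3)–(A.5) say that $\mathcal E_\Gamma\to0$. This contradicts the selection of $\theta$.

*Step 3: local uniformity.* Choose $\Gamma(q)$ in Step 2 definably. It is generically continuous. Lemma A.2(b), applied to $\Delta_{\Gamma(q)}(q,\epsilon)$, gives joint convergence at generic $q_*$. Because $\Delta_\Gamma$ is nonincreasing in $\Gamma$, we may replace $\Gamma(q)$ by a local upper bound. Let $B$ be the closure of the union of the finitely many exceptional sets. □

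### A.3 Transfer to smooth targets

Let $Z$ be the closure of $\pi\mathcal A_N$. It is definable, and $\dim Z\le N(d+1)^2$. For $f\in C^k$, put $\ell_f(\pi g)=\langle f,g\rangle$ for $g\in\mathcal A_N$. By (A.1), this is well defined and extends continuously to $Z$, with
$$\Big|\sum_{i=1}^{s_0}c_i\ell_f(z_i)\Big|\le C\|f\|_{C^k}\Big\|\sum_{i=1}^{s_0}c_iz_i\Big\|\qquad(c_i\in\mathbb R,\ z_i\in Z).\tag{A.6}$$

Let $\mathfrak V$ be the compact set of linear subspaces $V\subset Z$ with $\dim V\le r_0$. By (A.6), $\ell_f$ is linear on each of them. Say that $q\in\mathcal P$ *matches* $f$ on $V$ if $\langle q,z\rangle=\ell_f(z)$ for all $z\in V$. Define
$$\mathcal R=\{f\in C^k:\text{ for every }V\in\mathfrak V,\text{ some }q\notin B\text{ matches }f\text{ on }V\}.$$

**Lemma A.6.** *The set $\mathcal R$ is open and satisfies Theorem 4.1(i). For each $f\in\mathcal R$, the matching polynomials can be taken in one compact subset of $\mathcal P\setminus B$.*

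*Proof.* Let $R(f,V)\in V$ represent $\ell_f$ on $V$. It is continuous in $(f,V)$. If $q$ matches $f$ on $V$, then
$$q'=q+R(f',V')-\mathrm{pr}_{V'}q\tag{A.7}$$
matches $f'$ on $V'$, and $q'\to q$ as $(f',V')\to(f,V)$. Since $B$ is closed and $\mathfrak V$ is compact, this proves openness and the last claim.

For (i), fix $f$ and $1\le r\le r_0$. Consider the tuples $(z_1,\dots,z_r,c_1,\dots,c_r)$ in which the $z_i$ are orthonormal, their span lies in $Z$, and
$$\{q:\langle q,z_i\rangle=c_i\text{ for all }i\}\subset B.\tag{A.8}$$
They form a definable set of dimension at most $\kappa$. Cover it by finitely many $C^{\kappa+2}$ parametrizations $\omega\mapsto(z_i(\omega),c_i(\omega))_i$ of its cells. For each parametrization, put
$$F_i(a,\omega)=\ell_f(z_i(\omega))+\langle a,z_i(\omega)\rangle-c_i(\omega),\qquad a\in\mathcal P .$$
If $f+a\notin\mathcal R$, then $F(a,\cdot)$ has a zero for some $r$ and some parametrization. It suffices to exclude such zeros for almost every $a$.

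By (A.6), the mixed finite differences of $\ell_f\circ z_i$ of order at most $\kappa+2$ are bounded by a constant times those of $z_i$. Its distributional derivatives of these orders are therefore locally bounded, and $F$ is $C^{\kappa+1}$. The derivative $\partial_aF$ is onto. Apply Sard's theorem to the projection of the manifold $\{F=0\}$ onto $\mathcal P$. For almost every $a$, the derivative $\partial_\omega F$ is onto at every zero of $F(a,\cdot)$.

Suppose that such an $a$ has a zero $\omega_0$. Choose $r$ coordinates of $\omega$ that give a nonsingular minor, with derivatives $\partial_1,\dots,\partial_r$. Consider the assignment
$$z_i(\omega_0)\mapsto\ell_{f+a}(z_i(\omega_0)),\qquad\partial_lz_i(\omega_0)\mapsto\partial_l(\ell_{f+a}\circ z_i)(\omega_0).$$
It respects all linear relations among these vectors. To see this, apply (A.6) to difference quotients, which involve $r+r^2$ points of $Z$, and pass to the limit. The assignment is therefore given by $\langle q,\cdot\rangle$ for some $q\in\mathcal P$.

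The system $\langle q',z_i(\omega)\rangle=c_i(\omega)$ now has the solution $(q,\omega_0)$, with the same nonsingular minor. By the implicit function theorem it has a solution for every $q'$ near $q$. By (A.8), all such $q'$ lie in $B$. This is impossible, because $B$ is nowhere dense. □

**Proposition A.7.** *Let $f_0\in\mathcal R$. It has finitely many critical levels $v_1<\dots<v_J$. There are $\Gamma<\infty$, functions $f_j\in\mathcal F$, and symmetric operators $S_j$ on $\mathcal P$ of rank at most $W$, such that*
$$\lim_{\epsilon\to0}\ \sup_{\sigma_{f_0}(\theta)\le\epsilon}\ \min_j\ \mathcal E_\Gamma(f_0,\theta,\epsilon;v_j,\pi f_j,S_j)=0.\tag{A.9}$$

*Proof.* Choose one $\Gamma$ that works in Proposition A.5 throughout the compact set of Lemma A.6. Call $(\theta_n,\epsilon_n)$ a *sequence at level $v$* if $\epsilon_n>0$, $\sigma_{f_0}(\theta_n)\le\epsilon_n\to0$, and $Q_{f_0}(\theta_n)\to v$. To compare such sequences without passing to subsequences, fix a free ultrafilter on $\mathbb N$ and take the limits below along it.

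*Step 1: any $I$ sequences $(\theta^l_n,\epsilon^l_n)$ at level $v$ admit a common $z$ and a common symmetric $S$ with*
$$\lim_n\mathcal E_\Gamma(f_0,\theta_n^l,\epsilon_n^l;v,z,S)=0\qquad(l=1,\dots,I).\tag{A.10}$$

Let $V_n$ be the span of all $\pi f_{\theta_n^l}$ and all $\pi\dot f_{\theta_n^l}[\xi]$ with $\xi\in T_{\theta_n^l}$. Then $V_n\subset\pi\mathcal A_{IN_0}$ and $\dim V_n\le I(W+1)$. Put
$$V=\lim V_n,\qquad V_n^+=V_n+V,\qquad V^+=\lim V_n^+ .$$
Both $V_n^+$ and $V^+$ belong to $\mathfrak V$. Take $q_*$ in the compact set of Lemma A.6, matching $f_0$ on $V^+$. By (A.7), there are $q_n\to q_*$ matching $f_0$ on $V_n^+$. Both $q_n$ and $q_*$ match $f_0$ on $V$, so $q_n-q_*\perp V$.

At each $\theta_n^l$, the targets $q_n$ and $f_0$ give the same loss and the same form $dQ$. Proposition A.5 therefore gives, for some $j$,
$$\lim_n\mathcal E_\Gamma\big(f_0,\theta_n^l,\epsilon_n^l;\,v_j(q_n),-\nabla v_j(q_n),-\nabla^2v_j(q_n)\big)=0,\tag{A.11}$$
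where $v_j(\cdot)$ denotes the local functions of that proposition. This forces $v_j(q_*)=v$, so $j$ does not depend on $l$. Put $z=-\nabla v_j(q_*)$ and $S=-\nabla^2v_j(q_*)$. By (A.2) and (A.11), the space $V$ contains $z$ and the range of $S$. Hence $q_n-q_*$ is orthogonal to $z$ and lies in $\ker S$.

We now use an observation of Hartman and Nirenberg (1959). Near $q_*$, the map $\nabla v_j$ has constant rank, so its image is a manifold. At every point of the level set through $q_*$, the range of the Hessian is the tangent space of that manifold at $-z$. By symmetry of the Hessian, the level set has the constant tangent space $\ker S$. Thus $\nabla v_j=-z$ on a neighborhood of $q_*$ in $q_*+\ker S$.

It follows that $\nabla v_j(q_n)=-z$ and $v_j(q_n)=v-\langle z,q_n-q_*\rangle=v$ exactly, once $q_n$ is close to $q_*$. Since the Hessian is continuous, (A.11) yields (A.10).

*Step 2: finiteness.* Suppose that critical levels $v^{(n)}\ne v$ converge to $v$. Put $\epsilon_n=|v^{(n)}-v|/2$. Choose $\theta_n$ with $\sigma_{f_0}(\theta_n)\le\epsilon_n$ and $|Q_{f_0}(\theta_n)-v^{(n)}|\le\epsilon_n$. This is a sequence at level $v$ with $|Q_{f_0}(\theta_n)-v|\ge\epsilon_n$, contrary to (A.10). The set of levels is bounded, so it is finite.

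*Step 3: one operator for all sequences at a level.* Fix a level $v_j$ and a reference sequence $(\theta_n^0,\epsilon_n^0)$ at that level. Let $f_j$ be the network with parameter $\lim\theta_n^0$. Put $V^0=\lim\pi\dot f_{\theta_n^0}[T_{\theta_n^0}]$, which has dimension at most $W$. Let $\mathcal H$ be the space of symmetric operators with range in $V^0$, so that $\dim\mathcal H\le W^2$. Whenever Step 1 is applied to a collection that includes the reference sequence, it gives $z=\pi f_j$ and $S\in\mathcal H$.

To each sequence at level $v_j$ attach the set
$$\{S\in\mathcal H:\lim_n\mathcal E_\Gamma(f_0,\theta_n,\epsilon_n;v_j,\pi f_j,S)=0\}.$$
It is bounded. It is closed and convex, because $\mathcal E_\Gamma$ is nonnegative, convex, and 1-Lipschitz in $S$. Since $I=W^2+2$, Step 1 shows that any $W^2+1$ of these sets intersect. By Helly's theorem, they all contain a common operator $S_j$.

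If (A.9) failed, there would be a sequence at some level $v_j$ along which $\mathcal E_\Gamma$ stays bounded away from zero. This contradicts the choice of $S_j$. □

**The kernels.** Let $\mathcal B_c\subset\mathcal A_{N_0}$ consist of the sums whose terms $a\mathbf 1_\Delta$ are each bounded by $c$. This class is a continuous image of a compact set of vertices and vertex values, so it is compact in $L^1$. The map $\pi$ is injective on it, and hence has a uniformly continuous inverse there.

For $h\in\mathcal P$, the functions $\dot f_\theta[\Xi h]$ with $\|\Xi\|\le\Gamma$ lie in one class $\mathcal B_c$. By (A.9), there is a unique $K_jh\in\mathcal B_c$ with $\pi K_jh=S_jh$. For the minimizing $j$ and $\Xi$ in (A.9),
$$\sup_{\sigma_{f_0}(\theta)\le\epsilon}\big\|\dot f_\theta[\Xi h]-K_jh\big\|_{L^1}\to0\quad\text{as }\epsilon\to0.\tag{A.12}$$
The map $K_j$ is linear, because $\pi$ annihilates no nonzero element of $\mathcal A_{3N_0}$. Let $g_1,\dots,g_r$ be a basis of its range, where $r\le W$. Symmetry of $S_j$ gives $S_j=\sum_{a,b}c_{ab}\,\pi g_a\otimes\pi g_b$ with a symmetric matrix $(c_{ab})$. Define
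$$K_j(x,x')=\sum_{a,b}c_{ab}\,g_a(x)g_b(x').$$
Then $(K_jh)(x)=\langle K_j(x,\cdot),h\rangle$ for $h\in\mathcal P$.

### A.4 Proofs of the main results

*Proof of Theorem 4.1.* Openness and (i) are Lemma A.6. Finiteness is part of Proposition A.7. Under the hypotheses of (ii), equations (A.9) and (A.2) give $\pi f_{\theta_n}\to\pi f_j$. The class $\mathcal F$ is compact in the uniform norm and $\pi$ is injective on it, so $f_{\theta_n}\to f_j$ uniformly. By Lemma A.3(d), the minimum of $Q_{f_0}$ is a critical level, necessarily $v_1$. The last assertion follows by taking a constant sequence. □

*Proof of Theorem 4.2.* Put
$$H_{\theta,\xi}(x,y)=\big(y-\psi'(f_\theta(x))\big)\dot f_\theta[\xi](x).$$
For $\xi$ in a ball, these functions form a definable family with envelope $C(1+|y|)$. By Remark A.1(6), the family is VC-subgraph. It is therefore Glivenko–Cantelli and Donsker (van der Vaart and Wellner, 1996, Sections 2.4–2.6). The same holds for the losses $\psi(f_\theta)-yf_\theta$.

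Almost surely, no hyperplane contains $d+1$ of the points $x_i$. Hence, simultaneously for all $\theta$, at most $N_0d(d+1)$ sample points lie on facets of the simplices in Lemma A.3(a). At all other sample points, (3.3) holds.

Let $\theta\in\mathcal S_n$ and $\xi\in T_\theta$. Take the inner product of the vector in (3.1) with $\xi$, and note that $\nu\cdot\xi=0$. Since $dQ_{f_0}(\theta)[\xi]=-PH_{\theta,\xi}+\lambda\theta\cdot\xi$, we obtain
$$\big|dQ_{f_0}(\theta)[\xi]-(\mathbb P_n-P)H_{\theta,\xi}\big|\le\eta_n'|\xi|,\qquad\eta_n'=\eta_n+\frac Cn\max_{i\le n}(1+|y_i|).\tag{A.13}$$
Because $\mathbb Ey^2<\infty$, we have $\eta_n'=o(n^{-1/2})$ almost surely. Every $\theta\in\mathcal S_n$ thus has slope at most
$$\epsilon_n=\eta_n'+\sup_{\theta\in\Theta,\,|\xi|\le1}|(\mathbb P_n-P)H_{\theta,\xi}|.$$
This quantity tends to zero almost surely and is $O_{\mathbb P}(n^{-1/2})$. The first assertion now follows from Theorem 4.1(ii).

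We also have $\sup_\Theta|\mathbb Q_n-Q_{f_0}|\to0$ almost surely. Thus (3.2) implies
$$\limsup_n\big(v_{j(\hat\theta_n)}-v_{j(\hat\theta_{n-1})}\big)\le0 .$$
There are finitely many levels, so $j(\hat\theta_n)$ is eventually nonincreasing, and hence eventually constant. For global minimizers, $Q_{f_0}(\hat\theta_n)\to v_1$. □

*Proof of Theorem 4.3.* Apply (A.9) with the random $\epsilon_n$ above. For large $n$ the minimizing index is $j=j(\theta)$. Let $\Xi$ be the minimizing map, and fix $h\in\mathcal P$. By (A.9) and (A.13), uniformly over $\theta\in\mathcal S_n$,
$$\sqrt n\langle f_\theta-f_j,h\rangle=\sqrt n\,dQ_{f_0}(\theta)[\Xi h]+o_{\mathbb P}(1)=\mathbb G_nH_{\theta,\Xi h}+o_{\mathbb P}(1).$$

By (A.12), Theorem 4.2, and the square-integrable envelope, the $L^2(P)$ distance between $H_{\theta,\Xi h}$ and $(y-\psi'(f_j))K_jh$ tends to zero uniformly over $\mathcal S_n$. Adding these $J$ limit functions to the Donsker class preserves asymptotic equicontinuity. Therefore
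$$\sqrt n\langle f_\theta-f_j,h\rangle=\mathbb G_n\big[(y-\psi'(f_j))K_jh\big]+o_{\mathbb P}(1)=\langle G_{n,j},h\rangle+o_{\mathbb P}(1),$$
where the last equality uses the symmetry of $K_j$.

Letting $h$ run through a basis of $\mathcal P$ gives $\sup_{\mathcal S_n}\|\pi\rho_{n,\theta}\|=o_{\mathbb P}(1)$. The function $G_{n,j}$ lies in the range of $K_j$, so $\rho_{n,\theta}\in\mathcal A_{3N_0}$. Inequality (A.1) now gives (4.1). The second part of Lemma A.4 gives (4.2), on letting $n\to\infty$ and then $t\to0$. □

*Proof of Remark 4.3.1.* By Lemma A.3(d), $dQ_{f_0}(\theta_t)[\xi]=t\langle g,\dot f_{\theta_t}[\xi]\rangle$ on $T_{\theta_t}$. Thus $\sigma_{f_0}(\theta_t)=O(|t|)$, and $Q_{f_0}(\theta_t)\to v_1$. Equations (A.9) and (A.12) give $\langle f_{\theta_t}-f_1,h\rangle/t\to\langle g,K_1h\rangle$ for $h\in\mathcal P$. Symmetry of $K_1$ and Lemma A.4 complete the proof. □

*Proof of Theorem 4.4.* By Theorem 4.2, $j(\hat\theta_n)=\iota$ with probability tending to one. By Theorem 4.3 and the independence of $X$, we may replace $e_n$ by $G_{n,\iota}$ in all three coordinates.

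The vector $(G_{n,j})_{j\le J}$ is a normalized sum of independent, identically distributed, square-integrable vectors in a finite-dimensional space. The central limit theorem for such sums is mixing (Rényi, 1958). That is, the convergence holds jointly with any fixed random element on the probability space, and the Gaussian limit is independent of that element. Apply this to $(\iota,X)$. □

*Proof of Corollary 4.5.* Applying the expansion at the sample sizes $bn'$ gives
$$\sqrt{n'}\big(Z_b-f_\iota(X)\big)=\frac1{\sqrt{n'}}\sum_{(b-1)n'<i\le bn'}\big(\phi_{j,i}-\mathbb E\phi_{j,i}\big)(X)\Big|_{j=\iota}+o_{\mathbb P}(1).$$
The $m$ block sums are asymptotically independent and Gaussian. Their convergence is again mixing, since any fixed number of observations contributes negligibly. Given $(\iota,X)$, the limits are independent $N(0,\tau_\iota^2(X))$ variables. When this variance is positive, the studentized mean converges to Student's law with $m-1$ degrees of freedom. □

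*Proof of Remark 4.5.1.* On the stated event, the output-bias coordinate of (3.1) gives $|\mathbb P_n(y-f_\theta)|\le\eta_n$. Hence $P(y-f_j)=0$ and, on that event,
$$\sqrt n\langle f_\theta-f_j,1\rangle=\mathbb G_n(y-f_j)+o_{\mathbb P}(1).$$
Comparison with (4.1) shows that the normal limit of $\mathbb G_n[(y-f_j)(K_j1-1)]$ has an atom at zero. Its variance vanishes, so $K_j1=1$ almost everywhere. Thus $K_j(x,\cdot)\ne0$, and $\tau_j(x)>0$, for almost every $x$. □

## References

Ballarin, G., L. Gonon, and L. Grigoryeva (2026): "Statistical inference with ill-conditioned random weight neural network sieves," arXiv:2611.26410.

Bolte, J., and E. Pauwels (2021): "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Mathematical Programming*, 188, 19–51.

Chen, X., and X. Shen (1998): "Sieve extremum estimates for weakly dependent data," *Econometrica*, 66, 289–314.

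Curry, H. B., and I. J. Schoenberg (1966): "On Pólya frequency functions IV," *Journal d'Analyse Mathématique*, 17, 71–107.

Davis, D., D. Drusvyatskiy, and L. Jiang (2024): "Asymptotic normality and optimality in nonsmooth stochastic approximation," *Annals of Statistics*, 52, 1485–1508.

Davis, D., D. Drusvyatskiy, S. Kakade, and J. D. Lee (2020): "Stochastic subgradient method converges on tame functions," *Foundations of Computational Mathematics*, 20, 119–154.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., and C. Miller (1996): "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, 84, 497–540.

Drusvyatskiy, D., A. D. Ioffe, and A. S. Lewis (2016): "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, 26, 513–534.

Eberle, S., A. Jentzen, A. Riekert, and G. S. Weiss (2023): "Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation," *Electronic Research Archive*, 31, 2519–2554.

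Fallahgoul, H., V. Franstianto, and G. Loeper (2019): "Towards explaining the ReLU feed-forward network," working paper, Monash University.

Farrell, M. H., T. Liang, and S. Misra (2021): "Deep neural networks for estimation and inference," *Econometrica*, 89, 181–213.

Fukumizu, K. (2003): "Likelihood ratio of unidentifiable models and multilayer neural networks," *Annals of Statistics*, 31, 833–851.

Gravin, N., J. Lasserre, D. V. Pasechnik, and S. Robins (2012): "The inverse moment problem for convex polytopes," *Discrete & Computational Geometry*, 48, 596–621.

Hartman, P., and L. Nirenberg (1959): "On spherical image maps whose Jacobians do not change sign," *American Journal of Mathematics*, 81, 901–920.

Horel, E., and K. Giesecke (2020): "Significance tests for neural networks," *Journal of Machine Learning Research*, 21(227), 1–29.

Hunt, B. R., T. Sauer, and J. A. Yorke (1992): "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bulletin of the American Mathematical Society*, 27, 217–238.

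Hwang, J. T. G., and A. A. Ding (1997): "Prediction intervals for artificial neural networks," *Journal of the American Statistical Association*, 92, 748–757.

Ibragimov, R., and U. K. Müller (2010): "t-statistic based correlation and heterogeneity robust inference," *Journal of Business & Economic Statistics*, 28, 453–468.

Kallus, N., and J. McInerney (2022): "The implicit delta method," *Advances in Neural Information Processing Systems*, 35.

Kurdyka, K. (1998): "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, 48, 769–783.

Loi, T. L. (1998): "Verdier and strict Thom stratifications in o-minimal structures," *Illinois Journal of Mathematics*, 42, 347–356.

Mei, S., Y. Bai, and A. Montanari (2018): "The landscape of empirical risk for nonconvex losses," *Annals of Statistics*, 46, 2747–2774.

Rényi, A. (1958): "On mixing sequences of sets," *Acta Mathematica Academiae Scientiarum Hungaricae*, 9, 215–228.

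Shen, X., C. Jiang, L. Sakhanenko, and Q. Lu (2019): "Asymptotic properties of neural network sieve estimators," arXiv:1906.00875.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

Watanabe, S. (2009): *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wei, S., D. Murfet, M. Gong, H. Li, J. Gell-Redman, and T. Quella (2022): "Deep learning is singular, and that's good," *IEEE Transactions on Neural Networks and Learning Systems*, 34, 10473–10486.

White, H. (1989): "Some asymptotic results for learning in single hidden-layer feedforward network models," *Journal of the American Statistical Association*, 84, 1003–1013.
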